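\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Temporal Fair Division with Scheduling:\\ A Short Proof of TEF1 for Identical Days with Buffer $\lceil n/2\rceil$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the same set of indivisible goods arrives in every round, to be divided among $n$ agents with nonnegative additive valuations. The scheduling theorem of Choi and Li states that a buffer of at least $n/2$ rounds suffices to keep the cumulative allocation envy-free up to one good after every round (TEF1) and envy-free after every $n$-th round, and that such an allocation can be found in polynomial time.

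We give a short, self-contained proof of the full theorem. We compute one allocation and one order of the agents in advance, by the method of Biswas and Barman, and then hand out that allocation and its complement alternately. No agent ever envies an earlier agent during this process, so one Round-Robin run can end it in any round. The argument needs no separate schedule for the last rounds and no two-round TEF1 theorem. It also avoids a lemma of the original proof to which we give a counterexample.
\end{abstract}

\section{Introduction}
When goods are distributed over many rounds, agents care about fairness along the way as well as at the end. Temporal envy-freeness up to one good (TEF1) expresses this: after each round, any envy must disappear once a single good is removed from the envied bundle. If every good has to be assigned on arrival, TEF1 can be unattainable even when all arrivals are known beforehand \citep{he2019,elkind2025}.

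\citet{choi2026} therefore allow goods to wait for a bounded time. Their main positive result on scheduling (their Theorem~16) is that a buffer of $n/2$ rounds guarantees TEF1 when every round brings the same goods. Their argument treats complete blocks of $n$ rounds with a modified Round-Robin procedure, a counting argument and an induction. An incomplete last block gets its own schedule and is handled by the two-round theorem of \citet{elkind2025}.

The question addressed here is \textit{whether one invariant can account for every round, wherever the process happens to end}.

\subsection{Main Results}
One invariant is enough. Table~\ref{tab:compare} compares the two arguments.
\begin{itemize}
\item \textbf{A Short Proof:} For identical days, nonnegative additive valuations and buffer $r\ge n/2$, we compute in polynomial time a TEF1 allocation that is envy-free after every $n$-th round (Theorem~\ref{thm:main}). The numbers of agents and rounds are arbitrary. The proof uses two elementary facts, both proved in Section~\ref{sec:tools}.
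\item \textbf{A Correction:} The modified Round-Robin procedure of \citet{choi2026} can violate envy-freeness up to one good with four agents (Appendix~\ref{app:example}). Our proof does not use it, so their theorem stands.
\end{itemize}

\begin{table}[ht]
\small\centering
\caption{Ingredients of the two arguments.}
\label{tab:compare}
\begin{tabular}{|l|p{5.1cm}|p{4.6cm}|}
\hline
 & \citet{choi2026} & This paper\\
\hline
First half of a block & Restricted Round-Robin, with a count of the available picks & Each type goes to the first $\lceil n/2\rceil$ agents of an envy order\\
\hline
Second half of a block & Supply the missing copies & The same\\
\hline
Incomplete last block & A separate schedule, two opposite Round-Robin runs, and the two-round theorem & The same schedule, ended by one Round-Robin run\\
\hline
\end{tabular}
\end{table}

\subsection{Related Works}
Fairness after every round is studied by \citet{he2019}, \citet{elkind2025} and \citet{cookson2025}, and repeated division of a fixed set of items by \citet{igarashi2024}. \citet{amanatidis2026} consider a different kind of buffer, which stores a bounded number of items. For the theorem treated here, we know of no earlier argument other than that of \citet{choi2026}. We keep their idea of releasing each block of $n$ rounds in two batches, so that every agent ends the block with one more copy of each good.

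Our static tools are also known. Lemma~\ref{lem:ece} is envy-cycle elimination \citep{lipton2004}. Lemma~\ref{lem:rr} is the inductive step of \citet{biswas2018}, which builds on the usual analysis of Round-Robin \citep{caragiannis2019}. The planning loop of our algorithm is the algorithm of Biswas and Barman for cardinality constraints, with the copies of each good forming a category of capacity one. What we add is the observation that the \emph{order} left by this loop remains valid throughout the schedule. The same Round-Robin lemma then serves both to build the plan and to finish the last round.

\section{Preliminaries}
An instance consists of agents $N=\{1,\dots,n\}$, rounds $1,\dots,T$, a set $O_t$ of goods arriving in each round $t$, nonnegative additive valuations $v_1,\dots,v_n$, and an integer buffer $r\ge1$. Each good of $O_t$ must be given irrevocably to one agent in a round $t'$ with
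\[
t\le t'\le \min\{t+r-1,\,T\}.
\]
Until then it is \emph{waiting} and belongs to nobody. We write $A^t=(A^t_1,\dots,A^t_n)$ for the bundles held at the end of round $t$.

\begin{definition}[EF, EF1 and TEF1]
In an allocation $A$, agent $i$ envies agent $j$ if $v_i(A_i)<v_i(A_j)$. The allocation is envy-free (EF) if no agent envies another. It is envy-free up to one good (EF1) if, whenever $i$ envies $j$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j)-v_i(g)$. An allocation over $T$ rounds is TEF1 if $A^1,\dots,A^T$ are all EF1.
\end{definition}

\begin{definition}[Identical Days]
An instance has identical days if there is a set $M$ of types such that every $O_t$ consists of one copy of each type, and each agent values all copies of a type equally. Different types may have the same values.
\end{definition}

We describe bundles as multisets of types. Thus $qM$ consists of $q$ copies of every type, and $+$ denotes the sum of multisets.

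\begin{definition}[Envy Order]
An envy order of an allocation is an ordering of the agents in which nobody envies an earlier agent.
\end{definition}

\section{Two Standard Fair Division Algorithms}\label{sec:tools}

\subsection{Envy-Cycle Elimination}
The envy graph has an arc from $i$ to $j$ whenever $i$ envies $j$. Removing its cycles produces an envy order.

\begin{lemma}\label{lem:ece}
Given an EF1 allocation, one can find in polynomial time a permutation of its bundles that is EF1, together with an envy order of the permuted allocation.
\end{lemma}
\begin{proof}
While the envy graph has a cycle, give each agent on the cycle the bundle she points to. The bundles stay intact and nobody's value decreases, so EF1 is preserved. An agent can move to a strictly better bundle at most $n-1$ times, so the graph is acyclic after fewer than $n^2$ steps. Any topological order is then an envy order.
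\end{proof}

\subsection{Round-Robin}
Round-Robin (RR) in an order $\sigma$ makes repeated passes through $\sigma$. On her turn, an agent takes a remaining good that she values most. The procedure stops when no good remains.

\begin{lemma}\label{lem:rr}
An EF1 allocation with envy order $\sigma$ remains EF1 when any set of further goods is distributed by RR in the order $\sigma$.
\end{lemma}
\begin{proof}
Fix distinct agents $i$ and $j$. If $i$ precedes $j$, then $i$ values each pick of $j$ at most as much as her own pick in the same pass. Hence $v_i(A_j)-v_i(A_i)$ does not increase, and the EF1 condition of $i$ towards $j$ persists.

If $j$ precedes $i$, then $i$ did not envy $j$ at the start. She values each pick of $j$ after the first at most as much as her own pick in the previous pass. So she has no envy once the first pick of $j$, if there is one, is removed.
\end{proof}

\section{TEF1 with Scheduling for Identical Days}

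\begin{theorem}\label{thm:main}
For every instance with identical days, nonnegative additive valuations and buffer $r\ge n/2$, Algorithm~\ref{alg:main} computes a TEF1 allocation of all the goods in polynomial time. Moreover, $A^t$ is EF whenever $n$ divides $t$.\footnote{Choi and Li call this second property TEF every $n$ rounds. As in their proof, it refers to envy-freeness at those rounds. Envy-freeness at all earlier rounds is impossible already for $n=2$, $r=1$ and one positively valued good per round.}
\end{theorem}

\begin{algorithm}[ht]
\caption{A plan and its complement}
\label{alg:main}
\textbf{Input}: An identical days instance with types $M$ and buffer $r\ge n/2$\\
\textbf{Output}: A TEF1 allocation
\begin{algorithmic}[1]
\State $k\gets\lceil n/2\rceil$; \ $X\gets(\emptyset,\dots,\emptyset)$; \ $\sigma\gets$ any order of $N$
\For{$g\in M$} \Comment{planning: no good is handed out yet}
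  \State Add $g$ to $X_i$ for each of the first $k$ agents $i$ of $\sigma$ \label{line:add}
  \State Permute the bundles of $X$ and update $\sigma$ by Lemma~\ref{lem:ece}
\EndFor
\For{$t=1$ to $T$} \Comment{$X$ and $\sigma$ are now fixed}
  \State \textbf{if} $t\equiv k \pmod n$ \textbf{then} give $X_i$ to each agent $i$ \label{line:first}
  \State \textbf{if} $t\equiv 0 \pmod n$ \textbf{then} give $M\setminus X_i$ to each agent $i$ \label{line:second}
  \State \textbf{if} $t=T$ \textbf{then} distribute all waiting goods by RR in the order $\sigma$ \label{line:last}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}
The algorithm applies Lemma~\ref{lem:ece} once per type, hands out $T|M|$ goods and runs RR once, so it takes polynomial time.

\smallskip\noindent\textbf{The plan.}
Since $k\le n$, line~\ref{line:add} is RR in the order $\sigma$ on $k$ copies of $g$. By Lemmas~\ref{lem:rr} and~\ref{lem:ece}, each iteration therefore leaves $X$ EF1 with envy order $\sigma$. Bundles are only permuted whole, so in the end each type lies in exactly $k$ of the sets $X_i\subseteq M$, and hence in exactly $n-k$ of their complements.

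\smallskip\noindent\textbf{The buffer.}
By this count, for $q=0,1,\dots$, line~\ref{line:first} hands out in round $qn+k$ exactly the goods of rounds $qn+1,\dots,qn+k$. Likewise, line~\ref{line:second} hands out in round $qn+n$ exactly the goods of rounds $qn+k+1,\dots,qn+n$. Each of these intervals has at most $k$ rounds, and $k\le r$ because $r$ is an integer. Every good is allocated in the last round of its interval, or in round $T$ if that comes first. Thus the buffer is respected.

\smallskip\noindent\textbf{Fairness.}
Write $t=qn+s$ with $0\le s<n$. After line~\ref{line:second} in round $t$, each agent $i$ holds
\[
qM\quad\text{if } s<k,
\qquad\qquad
qM+X_i\quad\text{if } s\ge k.
\]
The common part $qM$ cancels in every comparison. So this allocation is EF in the first case, and in both cases it is EF1 with envy order $\sigma$. By Lemma~\ref{lem:rr}, it is still EF1 after line~\ref{line:last}. Finally, if $s=0$ then no good is waiting, so $A^t=(qM,\dots,qM)$ is EF.
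\end{proof}

\section{Discussion}
Until its very last step, the algorithm passes through only two patterns of envy: none at all, and that of the plan $X$. One order suits both, which is why the remainder of $T$ modulo $n$ needs no separate treatment. For the same reason, $T$ need not be known in advance. It is enough to recognize the last round when it comes.

The proof does not show that a buffer of $\lceil n/2\rceil$ is necessary. Splitting a block into three batches in the same way would call for two nested EF1 plans, and permuting bundles to remove the envy cycles of one may spoil the other. We leave open whether a smaller buffer always suffices for identical days.

\appendix
\section{Appendix: Round-Robin without Duplicates Need Not Be EF1}\label{app:example}
This example plays no part in the proof above. \citet{choi2026} allocate the first half of a block by a procedure RR$'$, in which the agents take turns cyclically and each takes her favorite remaining good among the types she does not yet hold. The first lemma in the proof of their Theorem~16 asserts that the result is EF1 when there are $n/2$ copies of each type.

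Take $n=4$, the order $1,2,3,4$, and two copies of each of six types, valued as follows. There are no ties, so the picks are forced.
\begin{center}
\begin{tabular}{|c|cccccc|ccc|}
\hline
Agent & $a$ & $b$ & $c$ & $x$ & $y$ & $z$ & Pass 1 & Pass 2 & Pass 3\\
\hline
1 & 6 & 5 & 4 & 3 & 2 & 1 & $a$ & $b$ & $c$\\
2 & 6 & 5 & 4 & 3 & 2 & 1 & $a$ & $b$ & $y$\\
3 & 8 & 7 & 9 & 3 & 2 & 1 & $c$ & $x$ & $z$\\
4 & 3 & 2 & 1 & 6 & 5 & 4 & $x$ & $y$ & $z$\\
\hline
\end{tabular}
\end{center}
Agent 3 values her own bundle at $9+3+1=13$. Even after removing $c$, her favorite good in the bundle of agent 1, she values that bundle at $8+7=15$. So the allocation is not EF1. The usual Round-Robin comparison fails because agent 3 may not take the second copy of $c$ in pass 2, while agent 1 takes it in pass 3.

\end{document}
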